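# On the Size of the High-Profile Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-profile distribution, or profile maximum likelihood estimate, proposes a size for the alphabet behind a sample. We determine this size for typical large samples from $k$-symbol sources whose probabilities are $O(1/k)$ and have a limiting shape. Let the sample size satisfy $k^{1-1/M}\ll n\ll k^{1-1/(M+1)}$ for a fixed $M\ge2$, so that the largest multiplicity is $M$ with high probability.

If the shape has at least $M/2$ support points, the high-profile distribution is asymptotically a Gaussian quadrature rule. It has exactly $\lfloor M/2\rfloor$ distinct probabilities, and its alphabet is infinite if and only if $M$ is odd. If the source instead takes fewer than $M/2$ probability values, the discrete size is consistent, but the alphabet is infinite with a limiting probability strictly between 0 and 1. For the uniform source, the alphabet is also infinite with probability bounded away from zero at every fixed ratio $n/k$.

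## 1 INTRODUCTION

How many species live in a region where only a few have been seen twice? The *high-profile* distribution of [Orlitsky *et al.*, 2004] offers an answer that needs no prior. It maximizes the probability of the sample's pattern of repetitions. The maximizer may include unseen symbols, or a continuous part representing infinitely many. Much of that paper concerns its total size $\hat S$ and its discrete size $\hat k$, which it bounds in general and determines for special profiles. We ask what these sizes are for a sample actually drawn from a large source.

Consider $k$ symbols with probabilities proportional to $1,2,\ldots,k$. With $k^{0.6}$ samples, high profile estimates about $3k/4$ symbols. With $k^{0.7}$ samples it estimates infinitely many. With $k^{0.78}$ samples it estimates about $8k/9$, and with $k^{0.82}$, infinitely many again. The alternation continues indefinitely. It is governed by the parity of the largest number of times any symbol appears.

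The uniform source behaves differently. With $k^{0.6}$ samples its size is estimated consistently. With $k^{0.7}$ samples the estimate is infinite half of the time. Increasing the sample to any fixed multiple of $k$ does not restore consistency. Table 1 collects these examples.

Table 1: Limiting behavior of the high-profile size.

| $n$ | Largest multiplicity | Linear source: $\hat S/k$ | Uniform source: $\Pr(\hat S=\infty)$ |
|---|---|---|---|
| $k^{0.6}$ | 2 | $3/4$ | $0$ |
| $k^{0.7}$ | 3 | $\infty$ | $1/2$ |
| $k^{0.78}$ | 4 | $8/9$ | $1/4$ |
| $k^{0.82}$ | 5 | $\infty$ | in $(0,1)$ |

Theorem 7 describes the exact maximizer for profiles with bounded multiplicities, rapidly decreasing prevalences, and nondegenerate moments. Theorem 9 treats sources with too few probability values for it to apply. Together they show that, for the sources and sample sizes considered, $\hat k$ is an asymptotic lower bound on the number of symbols and often a consistent estimate, whereas $\hat S$ is consistent in at most one range of sample sizes. Theorem 11 treats uniform sources with $n$ proportional to $k$. All results are asymptotic and hold for every maximizer. We do not settle whether the maximizer is unique.

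Earlier exact solutions cover short, binary, ternary, skewed, and uniform or nearly uniform patterns [Orlitsky *et al.*, 2004, Orlitsky *et al.*, 2009, Acharya *et al.*, 2009]. Consistency in $\ell_1$ for a fixed source was proved in [Anevski *et al.*, 2017]. When the maximization is restricted to distributions whose positive probabilities are at least $1/k$, the resulting size estimate is sample-optimal [Acharya *et al.*, 2017]. We study the original, unrestricted maximization. Approximation guarantees such as [Anari *et al.*, 2020] cannot determine its size, since a continuous part can be replaced by finitely many symbols at arbitrarily small cost.

The closest ideas come from Poisson mixtures, whose nonparametric likelihood is a convex relaxation of the profile likelihood [Han *et al.*, 2025]. Its optimality conditions and support bounds are due to [Simar, 1976, Lindsay, 1983], and its tendency to give unbounded species estimates is discussed in [Wang *et al.*, 2005]. Moment bounds on unseen species go back to [Harris, 1959, Chao, 1984, Mao, 2006]. Our task is to obtain such structure for the profile likelihood itself, including exact equality of probabilities and the presence or absence of a continuous part. We use alternating paths as in [Heilmann *et al.*, 1972], and Gaussian projections onto cones as in [Chernoff, 1954].

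## 2 PROFILES, SOURCES, AND MOMENTS

A length-$n$ sample has $m$ distinct symbols. Its *profile* lists the number $\varphi_\mu$ of symbols appearing $\mu$ times. We write $M$ for the largest multiplicity.

A sequence of profiles with a fixed $M\ge2$ is *sparse*, with moments $g_1,\ldots,g_M>0$, if for some sequences $k$ and $\lambda$,
$$\mu!\,\varphi_\mu\sim g_\mu k\lambda^\mu\quad(1\le\mu\le M),\qquad\lambda\to0,\qquad K\stackrel{\rm def}{=}k\lambda^M\to\infty .$$

The vector $g$ is *regular* if $\sum_\mu A_\mu g_\mu>0$ for every nonzero polynomial $\sum_{\mu=1}^MA_\mu y^\mu$ that is nonnegative on $[0,\infty)$. By duality, this says that $g$ is interior to the convex cone generated by the vectors $(y,\ldots,y^M)$, $y>0$.

The *quadrature rule* of a regular $g$ is the measure
$$\sigma_g=w_0\delta_0+\sum_{j=1}^{\lfloor M/2\rfloor}w_j\theta_j\delta_{\theta_j},\qquad\int y^{\mu-1}d\sigma_g=g_\mu\quad(1\le\mu\le M).$$
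Here the $\theta_j>0$ are distinct, $w_j>0$ for $j\ge1$, and $w_0>0$ for odd $M$ while $w_0=0$ for even $M$. This is the classical Gauss rule for even $M$, and the Gauss–Radau rule for odd $M$. Its existence also follows from the proof of Theorem 7. It is unique, because the difference of two such measures has at most $M$ atoms and $M$ vanishing moments.

A sequence of sources has *shape* $G$ if the $k$ probabilities are $y_a/k$, with $0<y_a\le C$, and the empirical distribution of the $y_a$ converges to a distribution $G$ on $(0,C]$. Let $J\le\infty$ be the number of support points of $G$, and put
$$\lambda=n/k,\qquad g_\mu=\int y^\mu dG .$$
Then $(g_1,\ldots,g_M)$ is regular exactly when $M\le2J$. The sample size is in *range $M$* if $k\lambda^M\to\infty$ and $k\lambda^{M+1}\to0$.

**Lemma 1** Let the source have shape $G$, and let the sample size be in range $M\ge2$. With probability tending to one, the largest multiplicity is $M$. Put
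$$h_\mu=\sum_ae^{-\lambda y_a}(\lambda y_a)^\mu,\qquad\xi_\mu=\frac{\mu!\varphi_\mu-h_\mu}{\sqrt{k\lambda^\mu}} .$$
Then $\xi_1$ is tight, and $\xi_2,\ldots,\xi_M$ converge jointly to independent centered Gaussians with variances $\mu!g_\mu$.

**Proof** The expected number of symbols appearing more than $M$ times is $O(k\lambda^{M+1})$. If the sample size is Poisson with mean $n$, then $\varphi_\mu$ is a sum of independent indicators and has mean $h_\mu/\mu!$. Its variance is asymptotic to its mean, and correlations between different $\mu$ tend to zero. The central limit theorem applies. Each added or removed draw changes $\varphi_\mu$ with probability $O(\lambda^{\mu-1})$. Returning to sample size $n$ therefore changes $\xi_\mu$ by $O_P(\lambda^{(\mu-1)/2})$. □

## 3 THE HIGH-PROFILE DISTRIBUTION

A distribution consists of discrete probabilities $p_i$ and a continuous probability $q=1-\sum_ip_i$. A high-profile distribution maximizes the probability of the observed pattern. One exists, and its number $\hat k$ of positive discrete probabilities is finite [Orlitsky *et al.*, 2004, Theorem 1 and Corollary 5]. Its total size $\hat S$ is $\hat k$ if $\hat q=0$, and is infinite otherwise.

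Fix a high-profile distribution. Call the numbers $x_i=n\hat p_i>0$ its *atoms*, and put $x_0=n\hat q$ and $X=\max_{i\ge1}x_i$.

An *assignment* sends the observed symbols to distinct atoms, except that any number of singletons may be sent to the continuous part. A symbol of multiplicity $\mu$ at atom $i$ has weight $x_i^\mu$. A singleton in the continuous part has weight $x_0$. Let $Z$ be the sum, over assignments, of the product of the weights. Then $Z/n^n$ is the pattern probability. Since $Z$ is homogeneous of degree $n$, our vector maximizes
$$Z(x)\exp\Big(-\sum_{i\ge0}x_i\Big)\tag{1}$$
over all nonnegative vectors, of any length and any sum.

Draw an assignment with probability proportional to its weight. Let $u_i$ be the probability that atom $i$ is unused, and let
$$H_\mu=\sum_{i\ge1}u_ix_i^\mu+x_0[\mu=1].$$
These definitions also apply to *reduced models*, obtained by deleting some symbols or atoms. Reinserting a deleted symbol of multiplicity $\mu$ multiplies $Z$ by the reduced model's $H_\mu$.

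Adding a new atom $x$ therefore multiplies $Z$ by
$$\ell(x)=1+\sum_{\mu\ge1}\rho_\mu\frac{x^\mu}{\mu!},\qquad\rho_\mu=\frac{\mu!\varphi_\mu}{H'_\mu}.\tag{2}$$
Here $H'_\mu$ is computed with one symbol of multiplicity $\mu$ deleted, and $\rho_\mu=0$ if $\varphi_\mu=0$. Our main object is the *gap*
$$N(x)=e^x-\ell(x)=\sum_{\mu\ge1}c_\mu x^\mu,\qquad c_\mu=\frac{1-\rho_\mu}{\mu!}.$$

**Lemma 2** The following hold.

(a) $N\ge0$ on $[0,\infty)$, and hence $\rho_\mu\le e\sqrt\mu$.

(b) $u_i\le e^{-x_i}$ for every atom.

(c) If $x_0>0$, then $N'(0)=0$.

(d) $X\le M$ and $\sum_{\mu\ge1}H_\mu/\mu!\le m$.

**Proof** Adding an atom cannot increase (1). This gives $N\ge0$, and taking $x=\mu$ bounds $\rho_\mu$. Deleting atom $i$ multiplies $Z$ by $u_i$, which gives (b). Since $\partial Z/\partial x_0=\rho_1Z$, stationarity in $x_0$ gives (c).

Stationarity in $x_i$ says that $x_i$ is the expected multiplicity assigned to atom $i$, so $x_i\le M$. Likewise, $x_0$ is the expected number of symbols in the continuous part. By (b),
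$$\sum_\mu\frac{H_\mu}{\mu!}=x_0+\sum_iu_i(e^{x_i}-1)\le x_0+\sum_i(1-u_i)=m.\qquad\square$$

Reduced models are close to the original one.

**Lemma 3** Suppose that one model is obtained from another by deleting one symbol or one atom, and that both have $Z>0$. Then $\sum_j|u_j-u'_j|\le1$, where the sum is over their common atoms.

**Proof** Give each singleton a private dummy atom of weight $x_0$, so that assignments are matchings. Draw one matching independently from each model. Let $v$ be the deleted vertex.

An atom $j$ used by exactly one matching is an endpoint of an alternating path. If this path avoids $v$, exchange the two matchings along it. This is a weight-preserving involution that reverses the status of $j$. Hence $|u_j-u'_j|$ is at most the probability that an alternating path starting at $j$ contains $v$. The vertex $v$ can only be an endpoint of such a path, so at most one $j$ has this property. □

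In particular, a bounded number of deletions changes $H_\mu$ by $O(X^\mu)$. The next inequality compares the maximizer with any candidate.

**Lemma 4** Let $h$ be a finitely supported measure on $(0,\infty)$, with moments $h_\mu$. Then
$$\sum_{\varphi_\mu>0}\varphi_\mu\frac{(\rho_\mu-1)^2}{\rho_\mu}\le\sum_{\mu\ge1}(\rho_\mu-1)\Big(\varphi_\mu-\frac{h_\mu}{\mu!}\Big)+e^X .$$

**Proof** Integrating $N\ge0$ gives $\sum_\mu(\rho_\mu-1)h_\mu/\mu!\le0$. By (2) and Lemma 3, $\varphi_\mu/\rho_\mu\le(H_\mu+X^\mu)/\mu!$. Lemma 2(d) then gives $\sum_{\varphi_\mu>0}\varphi_\mu(1/\rho_\mu-1)\le e^X$. Combine these using $(\rho-1)^2/\rho=(\rho-1)+(1/\rho-1)$. □

We also need to vary two atoms at once. Let $\ell_{ij}(x,x')$ be $Z$ with atoms $i,j$ set to $x,x'$, divided by $Z$ with both deleted. Either may be a fictitious atom of value zero. If $j$ is fictitious, write $\ell_i(x)=\ell_{ij}(x,0)$. The coefficient of $x^\mu x'^\nu$ in $\ell_{ij}$ is
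$$\frac{\varphi_\mu}{H'_\mu}\cdot\frac{\varphi_\nu-[\mu=\nu]}{H''_\nu},\tag{3}$$
where a factor with index zero is omitted. Each denominator now comes from a model with at most two atoms and two symbols deleted.

These models have $Z>0$ whenever $\sum_iu_i\ge2$, since some assignment of positive weight then leaves two atoms unused. This will always hold below, because $H_2/X^2\to\infty$.

Since $\ell_i(x_i)=1/u_i$, Lemma 2 gives
$$0\le N(x_i)\le\ell_i(x_i)-\ell(x_i).\tag{4}$$

The last lemma of this section converts limiting information about $N$ into exact information about the atoms. It concerns a sequence of profiles.

**Lemma 5** Let $t>0$ converge to a finite limit, and let $\Delta\to0$. Suppose that
$$\frac{N(ty)}{\Delta}\to A(y),\qquad\frac{\ell_{ij}(ty,ty')-\ell(ty)\ell(ty')}{\Delta}\to0,$$
uniformly in $i,j$ and on compact complex sets. Then $A$ vanishes at every finite limit of ratios $x_i/t$. Moreover, eventually:

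(a) If $\theta>0$ is a zero of $A$ of order two, all atoms with $x_i/t$ in some fixed neighborhood of $\theta$ are equal.

(b) If $0$ is a zero of order one or two, no atom has $x_i/t$ in some fixed neighborhood of $0$.

(c) If $0$ is a zero of order one, then $x_0=0$.

**Proof** The first claim follows from (4). By optimality, $(x_i/t,x_j/t)$ maximizes the symmetric function
$$e^{-t(y+y')}\ell_{ij}(ty,ty')=1-\Delta\big(e^{-ty}A(y)+e^{-ty'}A(y')+o(1)\big)$$
on the nonnegative quadrant. Cauchy's estimates allow us to differentiate this expansion. Note that $A\ge0$ on $[0,\infty)$.

If $\theta\ge0$ is a zero of order two, the function is strictly concave near $(\theta,\theta)$. A maximizing pair there must have equal coordinates. This proves (a). Taking $j$ fictitious, it also proves (b) for order two.

If $A'(0)>0$, the function is strictly decreasing in $y$ near zero, which completes (b). Also $N'(0)>0$, so (c) follows from Lemma 2(c). □

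## 4 RESULTS

We first develop tools for sparse profiles. We then treat regular profiles, sources with few probability values, and samples proportional to the alphabet. In proofs we pass to subsequences freely. This suffices because we show that every subsequence has a further one with the stated behavior.

### 4.1 Sparse Profiles

Consider a sparse sequence for which $\rho_\mu\to1$ for $\mu\le M$. We verify this condition in each application. By (2), $H_\mu\sim g_\mu k\lambda^\mu$, and so $X\ge H_2/H_1\asymp\lambda$.

For bounded $t\ge\lambda$, formula (3) and Lemma 3 give
$$\ell_i(x)-\ell(x)=O\Big(\sum_{\mu=1}^M\frac{t^\mu X^\mu}{k\lambda^\mu}\Big)=O\Big(\frac{Xt^M}{K}\Big)\qquad\text{for }|x|=O(t).\tag{5}$$
Similarly, $\ell_{ij}(x,x')-\ell(x)\ell(x')=O(X\lambda^M/K)$ for $|x|,|x'|=O(\lambda)$. In this bound, the terms $[\mu=\nu]$ of (3) contribute only $O(\lambda/k)$.

A *scale* is a sequence $t\ge\lambda$ tending to zero. Put
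$$\|N\|_t=\sum_{\mu=1}^{M+1}|c_\mu|t^\mu,$$
and recall that $c_\mu=1/\mu!$ for $\mu>M$. Along a subsequence, $N(ty)/\|N\|_t$ converges to a nonzero *limit polynomial*. It has degree at most $M+1$, vanishes at zero, and is nonnegative on $[0,\infty)$.

Call $t$ *resolved* if $Xt^M/K=o(\|N\|_t)$. By (4) and (5), the limit polynomial at a resolved scale vanishes at every finite limit of ratios $x_i/t$. If $\lambda$ is resolved, all of Lemma 5 applies with $t=\lambda$.

**Lemma 6** Suppose that along every subsequence on which $t$ is resolved, its limit polynomials have degree at least $M$. Then $X=O(t)$, and $t$ is resolved.

**Proof** The hypothesis implies
$$\|N\|_t=O\big(|c_M|t^M+t^{M+1}+Xt^M/K\big).$$
Suppose that $X/t\to\infty$, and put $D=|c_M|X^M+X^{M+1}$. Then
$$\sum_{\mu<M}|c_\mu|X^\mu\le(X/t)^{M-1}\|N\|_t=o(D).$$
Let $T(x)=\sum_{\mu>M}x^\mu/\mu!$. By (4) and (5), $N(X)=o(D)$, so $c_MX^M=-T(X)+o(D)$. Since $X\le M$, it follows that $D\asymp T(X)$. But then
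$$2^MN(X/2)=c_MX^M+2^MT(X/2)+o(D)\le-\tfrac12T(X)+o(D)<0,$$
a contradiction. Thus $X=O(t)$. The scale is resolved because $\|N\|_t\ge t^{M+1}/(M+1)!$. □

### 4.2 High-profile Distribution of Regular Profiles

We now identify the maximizer with a quadrature rule. The statements about the number of values and the continuous part are exact.

**Theorem 7** Consider a sparse sequence of profiles with regular moments $g$. For all sufficiently large $n$, every high-profile distribution has exactly $\lfloor M/2\rfloor$ distinct positive probabilities, and has a continuous part if and only if $M$ is odd. The $j$th probability is $(1+o(1))\theta_j\lambda/n$ and occurs $(1+o(1))w_jk$ times. Also $\hat q\to w_0/g_1$.

**Proof** Since $g$ is regular, it is interior to a cone generated by finitely many vectors $(y,\ldots,y^M)$. Hence for large $n$ there is a finitely supported measure $h$, of mass $O(k)$ on points of order $\lambda$, with $h_\mu=\mu!\varphi_\mu$ for $\mu\le M$. The right side of Lemma 4 is then $O(k\lambda^{M+1}+1)=o(K)$. Thus $\rho_\mu\to1$, and Section 4.1 applies.

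Define
$$\sigma_n=\frac1{k\lambda}\Big(x_0\delta_0+\sum_iu_ix_i\delta_{x_i/\lambda}\Big).\tag{6}$$
Its moment of order $\mu-1$ tends to $g_\mu$ for $\mu\le M$. Let $\sigma$ be a weak limit. By uniform integrability, $\int y^{\mu-1}d\sigma=g_\mu$ for $\mu<M$.

Suppose that $\lambda$ is resolved, with limit polynomial $A$. By Lemma 5, $A$ vanishes on the support of $\sigma$, and $A'(0)=0$ if $\sigma$ charges zero. Therefore
$$\int\frac{A(y)}{y}\,d\sigma=0.\tag{7}$$
Regularity excludes $\deg A<M$. By Lemma 6, $X=O(\lambda)$ and $\lambda$ is indeed resolved. In particular, $\sigma$ has all $M$ prescribed moments.

Let $\sigma$ have positive atoms $\theta_1,\ldots,\theta_V$. Let $\epsilon=1$ if it charges zero, and $\epsilon=0$ otherwise. Since $A$ is nonnegative, it is divisible by
$$y^{1+\epsilon}\prod_{j=1}^V(y-\theta_j)^2 .$$
Thus $2V+\epsilon\le M$. This product also satisfies (7), so by regularity its degree exceeds $M$. Consequently $2V+\epsilon=M$, the measure $\sigma$ is $\sigma_g$, and $A$ is a positive multiple of the product.

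By Lemma 5, the atoms take exactly one value near each $\lambda\theta_j$, and no other values. If $M$ is even, then $A'(0)>0$ and $x_0=0$. If $M$ is odd, the mass of $\sigma$ at zero can only come from $x_0$. Finally, $u_i=1/\ell_i(x_i)\to1$ uniformly and $n\sim g_1k\lambda$, so (6) gives the asserted weights. □

For even $M$, the size is the moment bound of [Chao, 1984, Mao, 2006].

**Corollary 8** Let the source have a shape with $J$ support points, and let the sample size be in range $M$, where $2\le M\le2J$. The conclusions of Theorem 7 hold with probability tending to one. The ratio $\hat k/k$ converges in probability to a constant at most 1, which equals 1 exactly when $M=2J$.

If $M=2V$, then
$$\hat S\sim f^{\mathsf T}F^{-1}f,\qquad f_i=i!\varphi_i,\qquad F_{ij}=(i+j)!\varphi_{i+j}\qquad(1\le i,j\le V).$$

**Proof** The first claim follows from Lemma 1. Put $R(y)=\prod_j(1-y/\theta_j)$. Let $U=1-R^2$ for even $M$, and let $U=1-R^2(1+2y\sum_j\theta_j^{-1})$ for odd $M$. The polynomial $U$ has degree $M$, satisfies $U\le1$ on $[0,\infty)$, and vanishes at zero, doubly so for odd $M$. Hence
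$$\sum_{j\ge1}w_j=\int U\,dG\le1,$$
with equality exactly when $G$ is supported on the $\theta_j$. This happens exactly when $M=2J$.

For $M=2V$, let $\Theta=(\theta_j^i)_{i,j\le V}$. After scaling by $k$ and powers of $\lambda$, the vector $f$ and matrix $F$ converge to $\Theta w$ and $\Theta\,{\rm diag}(w)\Theta^{\mathsf T}$. The quadratic form is therefore asymptotic to $k\sum_jw_j$. □

For example, $M=2$ gives $\hat S\sim\varphi_1^2/(2\varphi_2)$. The linear source of Table 1 has $g_\mu=2^\mu/(\mu+1)$, which gives $\hat S/k\to3/4$ for $M=2$ and $\hat S/k\to8/9$ for $M=4$.

### 4.3 Sources with Few Probability Values

When $M>2J$, the moments lie on the boundary of the moment cone, and sampling noise decides whether the alphabet is infinite.

Put $d=2J+1$. On vectors indexed by $d,\ldots,M$, use the inner product
$$\langle a,a'\rangle=\sum_{\mu=d}^M\frac{a_\mu a'_\mu}{\mu!g_\mu}.$$
Let $\mathcal K$ be the closed convex cone generated by $(1,w,\ldots,w^{M-d})$, $w\ge0$, and let $\Pi$ be the projection onto it. For a Gaussian vector $\xi$ that is standard in this inner product, define
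$$\pi=\Pr\big(\xi\notin\mathcal K,\ (\Pi\xi)_d=\xi_d\big)+[M\text{ odd}]\Pr(\xi\in\mathcal K).$$

**Theorem 9** Let the source have a shape with $J<\infty$ support points, and let its probabilities take exactly $J$ values. If the sample size is in range $M>2J$, then
$$\hat k/k\to1\ \text{ in probability},\qquad\Pr(\hat S=\infty)\to\pi .$$
Moreover $0<\pi<1$, with $\pi=1/2$ for $M=2J+1$ and $\pi=1/4$ for $M=2J+2$.

**Proof** By Lemma 1 and Skorokhod's representation, it suffices to consider deterministic profiles whose $\xi_\mu$ converge. We may exclude a null set of limits $\xi=(\xi_d,\ldots,\xi_M)$. Put $s=\sqrt\lambda$.

*Step 1: limiting quantities.* Apply Lemma 4 to the measure whose moments are the $h_\mu$ of Lemma 1. It shows that $b_\mu=\sqrt{k\lambda^\mu}(1-\rho_\mu)$ is bounded. Hence so is $a_\mu=(H_\mu-h_\mu)/\sqrt{k\lambda^\mu}$. Pass to limits, keeping the same names. By (2), and since $k\lambda^{M+1}\to0$,
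$$g_\mu b_\mu=a_\mu-\xi_\mu,\qquad\sqrt k\,N(sw)\to B(w)=\sum_{\mu=1}^M\frac{b_\mu w^\mu}{\mu!}.\tag{8}$$
The polynomial $B$ is nonnegative on $[0,\infty)$.

Let $R_n$ be the monic polynomial whose roots are the $J$ values $\lambda y_a$. Define
$$\tau_n=\frac1{\sqrt k\,s^d}\Big(x_0R_n(0)^2\delta_0+\sum_iu_ix_iR_n(x_i)^2\delta_{x_i/s}\Big).$$
Expand $x^{l+1}R_n(x)^2$ in powers of $x$. Its integral against $h$ is zero, and its coefficient of $x^\mu$ is $O(\lambda^{d+l-\mu})$. Therefore $\int w^l\,d\tau_n\to a_{d+l}$ for $0\le l\le M-d$. In particular, $a=(a_d,\ldots,a_M)\in\mathcal K$.

When $M>d$, let $\tau$ be a weak limit of $\tau_n$. It has these moments, except that its highest moment may fall short of $a_M$ by some $\tau_\infty\ge0$.

Let $R$ be the monic polynomial vanishing on the support of $G$. The measures (6) satisfy $\int R^2d\sigma_n\to0$, and their lower moments converge to those of $y\,dG(y)$. Hence they converge to that measure. Whenever $\lambda$ is resolved, its limit polynomial is thus divisible by $yR(y)^2$. It follows that
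$$\|N\|_\lambda=O\Big(\sum_{\mu=d}^{M+1}|c_\mu|\lambda^\mu+\frac Xk\Big).\tag{9}$$
Consequently,
$$\sum_{\mu<d}|c_\mu|s^\mu\le s^{1-d}\|N\|_\lambda=O\big(s\|N\|_s+Xs^M/K\big).$$
So whenever $s$ is resolved, its limit polynomial is divisible by $w^d$.

*Step 2: atoms below scale $s$.* Suppose that $s$ is resolved and that its limit polynomial vanishes at zero to order exactly $j$, where $j\in\{d,d+1\}$ and $j\le M$. Then $c_js^j\asymp\|N\|_s$.

For $\lambda\le t\ll s$, both $Xt^M/K$ and all terms $|c_\mu|t^\mu$ with $\mu>j$ are $o(c_jt^j)$. So $t$ is resolved, and its limit polynomial has degree at most $j$. At $t=\lambda$ it has the form
$$yR(y)^2(\alpha_0+\alpha_1y),\qquad\alpha_0,\alpha_1\ge0,\tag{10}$$
with $\alpha_1=0$ if $j=d$. At $\lambda\ll t\ll s$, bound (9) shows that it is a nonnegative combination of $y^d$ and $y^{d+1}$, and so has no positive zero.

By Lemma 5, the atoms therefore consist of exactly $J$ values of order $\lambda$, together with *outer* atoms of size at least a constant times $s$. If $j=d$, then $x_0=0$.

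Let $\hat R$ be the monic polynomial vanishing at those $J$ fitted values. Since $\int x\hat R(x)^2dh\ge0$, the expansion of Step 1 gives
$$x_0\hat R(0)^2+\sum_{i\text{ outer}}u_ix_i\hat R(x_i)^2\ge\sqrt k\,s^d(a_d+o(1)).\tag{11}$$
On outer atoms, $\hat R/R_n\to1$ uniformly. For $M>d$, the sum in (11) is thus $\sqrt k\,s^d(\tau((0,\infty))+o(1))$. We conclude that $\tau(\{0\})>0$ implies $x_0>0$.

By (5), the $u_i$ are bounded away from zero, and they tend to 1 on atoms of order $\lambda$. There are $O(H_1/s)=o(k)$ outer atoms. Since $\sigma_n\to y\,dG(y)$, we obtain $\hat k/k\to1$.

*Step 3: the case $M=d$.* Lemma 6 applies at scale $\lambda$. Hence there are no outer atoms, the limit polynomial is (10), inequality (11) holds, and $\hat k/k\to1$ as before. Both $a_d$ and $b_d$ are nonnegative.

If $\xi_d>0$, then $a_d>0$, and (11) gives $x_0>0$. If $\xi_d<0$, then $b_d>0$, so $c_d\asymp K^{-1/2}\gg\lambda$. Then $\alpha_1=0$ and $x_0=0$. This proves the case $M=d$, with $\pi=1/2$. Assume from now on that $M>d$.

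*Step 4: the case $B\ne0$.* Here $\|N\|_s\asymp k^{-1/2}$, so $s$ is resolved. Thus $B/w^d$ is a polynomial vanishing on the positive support of $\tau$. By Step 2, it also vanishes at zero if $\tau(\{0\})>0$.

If $\tau_\infty>0$, there is an atom $x\gg s$. Then $b_M=0$, since otherwise $N(x)\ge(1-o(1))c_Mx^M\gg Xx^M/K$, contradicting (4) and (5).

These facts and (8) give $\langle a,a-\xi\rangle=0$. Nonnegativity of $B$ gives $\langle a',a-\xi\rangle\ge0$ for every $a'\in\mathcal K$. Therefore $a=\Pi\xi$, and $\xi\notin\mathcal K$.

Let $\tau$ have $V$ positive atoms, and let $\epsilon_0,\epsilon_\infty$ indicate whether $\tau(\{0\})$ and $\tau_\infty$ are positive. Then $a$ is described by $2V+\epsilon_0+\epsilon_\infty$ parameters. Given these, the vanishing conditions leave $M-d+1-2V-\epsilon_0-\epsilon_\infty$ parameters for $B$. If $B/w^d$ vanished at zero to order greater than $\epsilon_0$, then $\xi$ would lie in one of finitely many polynomial images of $\mathbb R^{M-d}$. We exclude this null set.

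The order of $B$ at zero is therefore $d+\epsilon_0\le M$, and Step 2 applies. It gives $\hat k/k\to1$, and shows that $x_0>0$ exactly when $b_d=0$, namely when $(\Pi\xi)_d=\xi_d$.

*Step 5: the case $B=0$.* Here $\xi=a\in\mathcal K$. Excluding another null set, it is an interior point.

Whenever $s$ is resolved, its limit polynomial $A$ satisfies $\int A(w)w^{-d}d\tau=0$, by the argument of Step 4. Since $a$ is interior, $\deg A<M$ is impossible. Lemma 6 gives $X=O(s)$, so $\tau_\infty=0$ and $s$ is resolved.

The polynomial $w^{\epsilon_0}\prod_{l=1}^V(w-w_l)^2$ formed from the atoms of $\tau$ divides $A/w^d$, so its degree is at most $M-d+1$. Its integral against $\tau$ is zero, so its degree exceeds $M-d$. Thus $2V+\epsilon_0=M-d+1$, and $A$ vanishes at zero to order exactly $d+\epsilon_0$. Step 2 gives $\hat k/k\to1$, and $x_0>0$ exactly when $M$ is odd.

*Step 6: the value of $\pi$.* Steps 4 and 5 prove the formula. For $M=d+1$, the cone is a quadrant, and the event is $\{\xi_d>0>\xi_{d+1}\}$, of probability $1/4$.

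In general, on the open set where every $\xi_\mu$ is negative, $\Pi\xi=0$ and the alphabet is finite. On the open set where $\xi_d>0$ and all other coordinates are negative, $\Pi\xi=(\xi_d,0,\ldots,0)$ and the alphabet is infinite. Hence $0<\pi<1$. □

Combining the two cases shows which size should be used as an estimate.

**Corollary 10** Let the source have a shape with $J$ support points, and take exactly $J$ probability values if $J$ is finite. In range $M\ge2$, the discrete size $\hat k$ is consistent if and only if $M\ge2J$. The total size $\hat S$ is consistent if and only if $M=2J$. □

### 4.4 Samples Proportional to the Alphabet

We next show that, for the uniform source, the inconsistency persists when the multiplicities are unbounded.

**Theorem 11** For samples from the uniform distribution on $k$ symbols, with $n/k=\lambda>0$ fixed,
$$\liminf_{k\to\infty}\Pr(\hat S=\infty)>0 .$$

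**Proof** Constants may depend on $\lambda$. For $\mu\ge1$, put
$$h_\mu=ke^{-\lambda}\lambda^\mu,\qquad\varepsilon_\mu=\frac{\mu!\varphi_\mu}{h_\mu}-1,\qquad\gamma_\mu=\mu^2\sqrt{\frac{\mu!}{\lambda^\mu}},$$
and use the norm $\|\varepsilon\|=\sup_\mu|\varepsilon_\mu|/\gamma_\mu$. Define the bounded sequence $v=r^0-b^0$ by
$$r^0_\mu=[\mu=1]-e^{-\lambda},\qquad\sum_\mu b^0_\mu\frac{x^\mu}{\mu!}=x^2(x-\lambda)^2 .$$

*Step 1: an event of positive probability.* Let $p_\mu=e^{-\lambda}\lambda^\mu/\mu!$. The classical occupancy limit theorem [Kolchin *et al.*, 1978, Chapter II] states that finitely many of the $\sqrt k\,\varepsilon_\mu$ converge jointly to centered Gaussians with covariances
$$[\mu=\nu]/p_\mu-1-(\mu-\lambda)(\nu-\lambda)/\lambda .$$
The multinomial counts are negatively associated. Hence the number of symbols appearing at least $\mu$ times has variance at most its mean, and $kE\varepsilon_\mu^2\le C\mu!/\lambda^\mu$. By Chebyshev's inequality, the convergence holds in the separable Banach space of sequences with $\varepsilon_\mu/\gamma_\mu\to0$.

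The Cameron–Martin space of the limit consists of the sequences in $\ell^2(p)$ with $\sum_\mu\mu p_\mu v_\mu=0$. It contains our $v$. A Gaussian measure on a separable Banach space charges every ball centered in its Cameron–Martin space. So for each fixed $L$, the event $\|\sqrt k\,\varepsilon-Lv\|<1$ has probability bounded away from zero. Also, with probability tending to one,
$$M\le\tfrac32\log k/\log\log k.\tag{12}$$

It suffices to show that for some $L$, these conditions force $x_0>0$ for all large $k$. If not, a diagonal choice gives profiles satisfying (12), with $x_0=0$ and
$$\|\varepsilon/\delta-v\|\to0,\qquad k^{-1/2}\le\delta\le k^{-1/2}\log k .$$
We show that every such sequence eventually has $x_0>0$. Note that $e^{CX}=k^{o(1)}$ for every constant $C$.

*Step 2: preliminary bounds.* By Lemma 2(a), the right side of Lemma 4 is $O(k\delta)$. Hence
$$\delta'\stackrel{\rm def}{=}\delta+\sum_{\mu\le3}\Big|\frac{H_\mu}{h_\mu}-1\Big|=O(\sqrt\delta).$$
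Write
$$x^\mu=(2-\mu)\lambda^{\mu-1}x+(\mu-1)\lambda^{\mu-2}x^2+x(x-\lambda)^2Q_\mu(x).\tag{13}$$
Here $Q_1=Q_2=0$, and $0\le Q_\mu(x)\le\mu^2\max(x,\lambda)^{\mu-3}$ for $x\ge0$. By (13) and Lemma 3, the original model and all reduced models in (3) have $H_\mu\ge h_\mu(1-C\mu\delta')$. This is at least $h_\mu/2$ for $\mu\le M$. Formula (3) then gives, on bounded complex sets,
$$\ell_{ij}(x,x')-\ell(x)\ell(x')=O(e^{CX}/k)=o(\delta').\tag{14}$$

*Step 3: large atoms.* Let $W(x)=\sum_{x_j\ge x}u_j$. We claim that for all $x$ above some constant,
$$W(x)\le6+k\delta'x^{-x/10}.\tag{15}$$
It suffices to consider an atom $x=x_i$. Suppose that (15) fails. By Lemma 3, deleting atom $i$ and one symbol leaves at least half of $W(x)$. For $\mu\ge3$, the last term of (13) is at least $x^\mu/2$ at every point beyond $x$. Hence in those reduced models,
$$H_\mu\ge h_\mu(1-C\mu\delta'+\omega_\mu),\qquad\omega_\mu=\tfrac14\delta'x^{-x/10}(x/\lambda)^\mu .$$
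Set $\omega_1=\omega_2=0$, and let $\kappa_\mu=C'\delta'\gamma_\mu$ for a large constant $C'$. By (3), the inequality $\ell_i(x)\ge e^x$ implies
$$\sum_{\mu\ge1}\frac{x^\mu}{\mu!}\cdot\frac{\kappa_\mu-\omega_\mu}{1+\omega_\mu}\ge0.\tag{16}$$

Put $\mu_1=\lfloor x^2/\lambda\rfloor$. For $x/4\le\mu\le\mu_1$, the ratio $\omega_\mu/\kappa_\mu$ is at least $x^{x/8-x/10-o(x)}\ge2$, where $o(\cdot)$ refers to large $x$. These terms of (16) are negative, and two of them outweigh all the remaining terms:

- The term $\mu_1$ is at most $-\delta'e^{(1-o(1))x^2/\lambda}/(1+\omega_{\mu_1})$. The terms beyond it total at most $\delta'e^{(1/2+o(1))x^2/\lambda}/(1+\omega_{\mu_1})$.
- The term $\lceil x\rceil$ is at most $-\min(1,\delta'x^{x/2})$. The terms below $x/4$ total at most $\delta'x^{x/7}$. This is less than 1, because $x^x\le k^{3/2}$ by (12).

This contradicts (16) and proves (15).

*Step 4: the limit.* Define
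$$\tau_k=\frac{e^\lambda}{k\delta'}\Big(x_0\lambda^2\delta_0+\sum_iu_ix_i(x_i-\lambda)^2\delta_{x_i}\Big),\qquad r_\mu=\frac{H_\mu/h_\mu-1}{\delta'}.$$
The mass of $\tau_k$ is $\lambda^3(r_1-2r_2+r_3)=O(1)$. By (15), each exponential moment of $\tau_k$ is bounded. Pass to limits $\tau$, $r$, and $c=\lim\delta/\delta'$. Identity (13) gives
$$r_\mu=(2-\mu)r_1+(\mu-1)r_2+\lambda^{-\mu}\int Q_\mu\,d\tau.\tag{17}$$

Before the limit, (2) gives $|1-\rho_\mu|\le2(|\varepsilon_\mu|+\delta'|r_\mu|+X^\mu/h_\mu)$. The exponential moment bounds therefore yield, locally uniformly,
$$\frac{N(x)}{\delta'}\to B(x)=\sum_\mu b_\mu\frac{x^\mu}{\mu!},\qquad b=r-cv .$$

By (14), Lemma 5 applies with $t=1$. Since $\tau_k$ is bounded and $\delta'\to0$, some atoms tend to $\lambda$. Hence $B\ge0$ vanishes at $\lambda$ and on the support of $\tau$, and $B'(0)=0$ if $\tau$ charges zero.

If $B''(\lambda)>0$, the atoms near $\lambda$ share one value $\hat x$. The other atoms and $x_0$ contribute $O(k\delta')$ to $H_2-\lambda H_1$, which is itself $O(k\delta')$. So $\hat x-\lambda=O(\delta')$, and $\tau(\{\lambda\})=0$. Altogether,
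$$\int\frac{B(x)}{x(x-\lambda)^2}\,d\tau=0.\tag{18}$$

Now use the inner product $(f,f')=\sum_{\mu\ge1}f_\mu f'_\mu\lambda^\mu/\mu!$. Since $B(\lambda)=B'(\lambda)=0$, equations (13), (17), and (18) give $(r,b)=0$. Summation and integration may be exchanged by Tonelli's theorem, because $Q_\mu\ge0$ and $b_\mu\ge-C\mu$. In particular, $r$ has finite norm. Also,
$$(r^0,b)=\lambda B'(0)\ge0,\qquad(r,b^0)=\int x\,d\tau\ge0,\qquad(r^0,b^0)=0 .$$
As $r-cr^0=b-cb^0$, its squared norm is $(r-cr^0,\,b-cb^0)\le0$. Hence $r=cr^0$ and $B=cx^2(x-\lambda)^2$.

The definition of $\delta'$ gives $c+|r_1|+|r_2|+|r_3|=1$, so $c>0$. The measure $\tau$ has mass $c\lambda^3$, and by (18) all of it is at zero. Lemma 5(b) excludes atoms near zero. Therefore $x_0>0$. □

### 4.5 Computational Aspects

Theorem 7 reduces an optimization over an infinite simplex to polynomially many problems of fixed dimension.

**Corollary 13** For fixed $M$, a high-profile distribution of all sufficiently long profiles in a sparse regular sequence can be computed exactly, as algebraic numbers, in time polynomial in $n$.

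**Proof** There are $V=\lfloor M/2\rfloor$ probability values. Each occurs $O(k)$ times, and $k\asymp\varphi_1^2/\varphi_2\le n^2$. Enumerate all choices of these counts up to $n^3$. For each choice, the pattern probability is a polynomial of degree $n$ in $V+1$ variables. Its coefficients are sums over the polynomially many tables recording how many symbols of each multiplicity receive each value. In fixed dimension, such polynomials can be maximized over a simplex, and their maxima compared, in polynomial time [Basu *et al.*, 2006]. □

Our results do not cover the boundaries $n\asymp k^{1-1/M}$ between ranges, or nonuniform sources with $n$ proportional to $k$. We also do not know whether the probability in Theorem 11 converges.
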